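\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\T{{\mathrm{\scriptstyle T}}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\cH{\mathcal{H}}
\def\tr{{\rm tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\title{A trichotomy for sparse blockwise characteristics\\ of Gaussian precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many Gaussian observations are needed to recover the support of a sparse linear characteristic of a precision matrix that may otherwise be dense. We treat every characteristic obtained by applying a fixed linear map to each block of a precision matrix with $q\times q$ blocks of fixed size. We assume that the eigenvalues are bounded above and below, that the support has bounded degree, and that nonzero blocks of the characteristic have norm at least $\theta$. When $\theta$ tends to zero more slowly than any power of $q$, the minimax sample size is $q^{o(1)}$, $q^{1/2+o(1)}$ or $q^{1+o(1)}$. No other exponent occurs. Linear algebra on a single block determines which case holds, and each exponent is attained in polynomial time. For characteristics with blocks $A\Omega_{uv}B$, the case depends only on the ranks of $A$, $B$ and $(A^\T,B)$.
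\end{abstract}

\section{Introduction}
Many statistical analyses use a precision matrix $\Omega_*$ only through a linear function of it. Molstad and Rothman (2018) called such a function a characteristic, and proposed to assume that the characteristic is sparse while leaving the rest of $\Omega_*$ unrestricted. With a zero shrinkage target, their estimator minimizes
\begin{equation}\label{eq:MR}
\tr(S\Omega)-\log\det(\Omega)+\lambda|A\Omega B|_1,
\end{equation}
where $S$ is the sample covariance matrix. Their convergence rates require both $A$ and $B$ to have rank equal to the number of variables, in which case the characteristic determines all of $\Omega_*$. This leaves open the question behind their framework: for which characteristics does sparsity of the characteristic alone make high-dimensional estimation possible?

Earlier work treats one characteristic at a time. A sparse vector $\Omega_*b$ can be estimated from a logarithmic number of observations (Cai and Liu, 2011), as can a set of sparse rows (Cai et al., 2011; Yuan and Zhang, 2014). Zhao et al.\ (2014), Yuan et al.\ (2017) and Zhao et al.\ (2024) estimate a sparse difference of two dense precision matrices. Ma et al.\ (2017) estimate a sparse off-diagonal block between two dense diagonal blocks. These guarantees for differences and blocks need more observations than the characteristic has nonzero entries. In the negative direction, conditional variances and covariances given many dense covariates can require a sample size close to the dimension (Eldan, 2011; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Lu (2026) studies linear functionals in dense regression when the two are proportional.

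We answer the question for support recovery and for all blockwise linear characteristics, under the assumptions stated in the abstract. There are three types. A characteristic of type I is determined by an estimating equation that is linear in the covariance matrix, and needs about $\log q$ observations. One of type II is determined by quadratic equations of a specific form, and needs about $q^{1/2}$. Every other characteristic is of type III, and needs nearly $q$ observations when $\theta$ is small.

The last statement is the main point. An entry of a product of $j$ independent sample covariance matrices typically has variance of order $q^{j-1}/n^j$ when the sample size $n$ is below $q$. One might therefore expect characteristics with exponents $2/3$, $3/4$ and so on. We show that there are none. Whenever the quadratic equations fail to determine a characteristic, the failure yields a matrix factorization, from which we build two priors that no procedure can distinguish.

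Several ingredients come from earlier work. The type I bounds follow Cai and Liu (2011) and Wang et al.\ (2010). Our quadratic equations generalize the two-sample identity of Zhao et al.\ (2014), and a related square-root scaling appears in the noiseless sketching problem of Dasarathy et al.\ (2013). Kong and Valiant (2018) obtained an exponent of the form in Theorem~\ref{thm:main}(iii) for the noise variance in regression, and our type III upper bound uses their idea of polynomial approximation. The factorization is an analogue of the zigzag theorems of Isbell (1966) and Silver (1967). To our knowledge, the classification and the passage from a zigzag to a minimax lower bound are new.

\section{Proposed method}
Suppose that $k$ attributes are measured at each of $q$ nodes, as in Kolar et al.\ (2014). We keep $k$ fixed and set $p=kq$. Let $X_1,\dots,X_n$ be independent ${\rm N}_p(0,\Sigma)$ vectors, and let $\Omega_*=\Sigma^{-1}$. For a $p\times p$ matrix $M$, write $M_{uv}$ for the $k\times k$ block belonging to nodes $u$ and $v$.

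The blocks of $\Omega_*$ are known to lie in a subspace $\cH\subseteq\R^{k\times k}$ that contains $I_k$ and is closed under products and transposition. The main case is $\cH=\R^{k\times k}$, which imposes nothing. Taking $\cH$ to be the diagonal matrices describes independent samples of equal size from $k$ populations.

A blockwise characteristic is an array $\{\mathcal{A}(\Omega_{*uv})\}_{u,v}$, where $\mathcal{A}$ is a fixed nonzero linear map on $\cH$. For example, $\mathcal{A}(M)=AMB$ gives $(I_q\otimes A)\Omega_*(I_q\otimes B)$. Since $\Omega_{*vu}=\Omega_{*uv}^\T$, the directions that the characteristic ignores form the subspace
$$\F=\{M\in\cH:\mathcal{A}(M)=\mathcal{A}(M^\T)=0\}.$$
Every proper subspace of $\cH$ that is closed under transposition arises in this way.

Let $\Pi$ be the orthogonal projection of $\R^{k\times k}$ onto $\cH\cap\F^\perp$. Let $\V$ be the space of symmetric $p\times p$ matrices with all blocks in $\cH\cap\F^\perp$, and let $\Pi_\V$ be the orthogonal projection onto $\V$. The matrix $K_*=\Pi_\V(\Omega_*)$ has blocks $\Pi(\Omega_{*uv})$ and carries the same information as the characteristic. We wish to recover its support,
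$$\G=\{(u,v):K_{*uv}\neq0\}.$$

The criterion \eqref{eq:MR} is usually unavailable here. Suppose that $n<q$ and that $Ax=0$ or $B^\T x=0$ for some nonzero $x\in\R^k$. Then some nonzero vector $z=v\otimes x$ is orthogonal to all observations. With penalty $|(I_q\otimes A)\Omega(I_q\otimes B)|_1$, the criterion is unbounded below in the direction $zz^\T$. We use estimating equations instead.

For $P\in\R^{k\times k}$, write $\bar P=I_q\otimes P$. Let $R$ be the orthogonal projection onto $\{x\in\R^k:Fx=0\text{ for all }F\in\F\}$. The blocks of $\Omega_*-K_*$ lie in $\F$, so $K_*\bar R=\Omega_*\bar R$ and
\begin{equation}\label{eq:lin}
\Sigma K_*\bar R=\bar R.
\end{equation}
Next define
$$\mathcal{C}=\{(P,Q)\in\R^{k\times k}\times\R^{k\times k}:PF=FQ\text{ for all }F\in\F\}.$$
For $(P,Q)\in\mathcal{C}$ we have $\bar PK_*-K_*\bar Q=\bar P\Omega_*-\Omega_*\bar Q$, and hence
\begin{equation}\label{eq:quad}
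\Sigma(\bar PK_*-K_*\bar Q)\Sigma=\Sigma\bar P-\bar Q\Sigma.
\end{equation}
Neither equation involves the nuisance parameter $\Omega_*-K_*$ other than through $\Sigma$. The block directions left undetermined by \eqref{eq:lin} and \eqref{eq:quad} are, respectively,
\begin{align*}
\F_1&=\{M\in\cH:MR=RM=0\},\\
\F_2&=\{M\in\cH:PM=MQ\text{ for all }(P,Q)\in\mathcal{C}\}.
\end{align*}
Because $(R,0)$ and $(0,R)$ belong to $\mathcal{C}$, we have $\F\subseteq\F_2\subseteq\F_1$. We say that the characteristic is of
$$\text{type I if }\F=\F_1,\qquad\text{type II if }\F=\F_2\neq\F_1,\qquad\text{type III if }\F\neq\F_2.$$
The type does not depend on $q$. It is found by solving linear systems in at most $2k^2$ unknowns.

\section{Computation}\label{sec:comp}
The procedures below use an eigenvalue bound $\kappa>1$, a degree bound $d$ and a signal level $\theta$, as specified in Section~\ref{sec:stat}. Each computes an estimate $\hat K$ and returns $\hat\G=\{(u,v):\|\hat K_{uv}\|_F>\theta/2\}$. Sample covariance matrices are uncentered, and $C$ denotes a sufficiently large constant.

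\subsection{Linear programs for type I}
For each column $y$ of $\bar R$, minimize $|z|_1$ subject to $\|Sz-y\|_\infty\le C(n^{-1}\log q)^{1/2}$. The solutions estimate the columns of $\Omega_*\bar R$. For type I, the map $M\mapsto(MR,M^\T R)$ on $\cH$ has kernel $\F$. Thus $K_{*uv}$ is a fixed linear function of $(\Omega_{*uv}R,\Omega_{*vu}R)$, and we obtain $\hat K_{uv}$ by substitution.

\subsection{Thresholded iteration for type II}
Let $\{(P_j,Q_j)\}$ be a basis of $\mathcal{C}$. Set $D_j(M)=\bar P_jM-M\bar Q_j$, and let $D_j^*$ be its adjoint. For independent sample covariance matrices $S$ and $S'$, define
$$g(K;S,S')=\Pi_\V\sum_jD_j^*\{SD_j(K)S'-S\bar P_j+\bar Q_jS\},\qquad K\in\V.$$
By \eqref{eq:quad}, its mean is $L(K-K_*)$, where $L(M)=\Pi_\V\sum_jD_j^*\{\Sigma D_j(M)\Sigma\}$.

Let $\mu_1$ and $\mu_2$ be the minimum and maximum of $\sum_j\|P_jM-MQ_j\|_F^2$ over $M\in\cH\cap\F^\perp$ with $\|M\|_F=1$. The condition $\F=\F_2$ gives $\mu_1>0$. The operator $L$ is self-adjoint on $\V$, with eigenvalues between $l_1=\kappa^{-2}\mu_1$ and $l_2=\kappa^2\mu_2$. Set
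$$\rho=1-l_1/l_2,\qquad\gamma=\rho^{-1/2},\qquad\lambda=(1-\gamma^{-1})\theta/2,\qquad\kappa'=k^3\kappa+1.$$
Let $\mathcal{T}$ rescale each block of a matrix so that its Frobenius norm $x$ becomes $\min\{x,\gamma(x-\lambda)_+\}$. This is blockwise firm thresholding (Gao and Bruce, 1997). It removes blocks with norm at most $\lambda$, preserves blocks with norm at least $\theta/2$, and is $\gamma$-Lipschitz in the Frobenius norm. As in the golfing scheme of Gross (2011), each iteration uses new data.

\medskip
\noindent\textbf{Algorithm 1.} Let $T=\lceil C\log q\rceil$. Split the data into $2T$ batches of size $b$, with sample covariance matrices $S_1,S_1',\dots,S_T,S_T'$. Set $K_0=0$. For $t=1,\dots,T$:
\begin{quote}
\textit{Step 1.} Compute $M_t=\mathcal{T}\{K_{t-1}-l_2^{-1}g(K_{t-1};S_t,S_t')\}$;\\
\textit{Step 2.} Truncate the eigenvalues of $M_t$ to $[-\kappa',\kappa']$, obtaining $M_t'$;\\
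\textit{Step 3.} Set $K_t=\Pi_\V(M_t')$.
\end{quote}
Return $\hat K=K_T$.

\subsection{Truncated series for type III}
Let $r=\lceil C\log(1/\theta)\rceil$. From $r$ batches of size $b$, compute
\begin{equation}\label{eq:series}
M_0=0,\qquad M_j=M_{j-1}-\kappa^{-1}(S_jM_{j-1}-I_p)\quad(j=1,\dots,r).
\end{equation}
Take the entrywise median of $\lceil C\log q\rceil$ independent copies of $M_r$, and apply $\Pi_\V$ to obtain $\hat K$.

\section{Statistical Properties}\label{sec:stat}
Fix $\kappa>1$ and an integer $d\ge2$. We make two assumptions.

\begin{assumption}\label{A1}
The blocks of $\Omega_*$ lie in $\cH$, and its eigenvalues lie in $[\kappa^{-1},\kappa]$.
\end{assumption}

\begin{assumption}\label{A2}
For each $u$, at most $d$ nodes $v$ satisfy $(u,v)\in\G$. Moreover, $\|K_{*uv}\|_F\ge\theta$ for all $(u,v)\in\G$.
\end{assumption}

We impose no incoherence condition and no sparsity on $\Omega_*-K_*$, and $\G$ may have order $q$ elements. Let $n_*(q,\theta)$ be the smallest $n$ for which some estimator equals $\G$ with probability at least $2/3$ under every $\Omega_*$ satisfying Assumptions \ref{A1} and \ref{A2}.

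\begin{theorem}\label{thm:main}
For every blockwise characteristic there are positive constants $c,C,\theta_0,q_0$, depending only on $(k,\cH,\F,\kappa,d)$, such that the following holds for $q\ge q_0$ and $q^{-1}\le\theta\le\theta_0$.

(i) For type I,
$$c\,\theta^{-2}\log q\le n_*(q,\theta)\le C\theta^{-2}\log q.$$

(ii) For type II,
$$c\left\{\frac{\log q}{\theta^2}+\frac{(q\log q)^{1/2}}{\theta}\right\}\le n_*(q,\theta)\le C\left\{\frac{\log q}{\theta^2}+\frac{(q\log q)^{1/2}}{\theta}\right\}\log q.$$

(iii) For type III,
$$c\left\{\theta^{-2}\log q+q^{1-C/\log(1/\theta)}\right\}\le n_*(q,\theta)\le C\left\{\theta^{-2}+q^{1-c/\log(1/\theta)}\right\}\log^3q.$$
The upper bounds are attained by the polynomial-time procedures of Section~\ref{sec:comp}.
\end{theorem}

The next statement follows at once.

\begin{corol}\label{cor:exp}
If $q\to\infty$ and $\theta\to0$ with $\log(1/\theta)=o(\log q)$, then $\log n_*(q,\theta)/\log q$ converges to $0$, $1/2$ or $1$ for types I, II and III, respectively.
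\end{corol}

If instead $\theta=q^{-a}$ with $0<a<1/2$ fixed, then types I and II need $o(q)$ observations, whereas type III needs at least a constant multiple of $q$. The term $q^{1-C/\log(1/\theta)}$ arises already when all of $K_*$ is known except for one specified pair of blocks. Further sparsity therefore cannot remove it.

The type is explicit for several families of characteristics.

\begin{corol}\label{cor:ex}
(i) Let $\cH=\R^{k\times k}$ and $\mathcal{A}(M)=AMB$, with $A$ and $B$ nonzero. The type is I if $A$ or $B$ has rank $k$. It is II if neither has rank $k$ but $(A^\T,B)$ does. It is III if $(A^\T,B)$ has rank less than $k$.

(ii) Let $\cH=\R^{k\times k}$, and let $\F\neq\cH$ consist of the matrices supported on the edges of an undirected graph on $\{1,\dots,k\}$, with loops allowed. Discard the vertices that meet no edge. The type is I if the remaining graph is empty or is complete with all loops. Otherwise, the type is II if each component is complete with all loops or is complete bipartite, and III if not.

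(iii) Suppose that $I_k\in\F$. The type is II if $\F$ is closed under multiplication, and III if not.

(iv) Let $\cH$ be the diagonal matrices and $\mathcal{A}(M)=\sum_gc_gM_{gg}$. The type is I, II or III when one, two or at least three of the $c_g$ are nonzero, respectively.
\end{corol}

Part (i) shows how far the rank condition of Molstad and Rothman (2018) can be relaxed for blockwise characteristics, and at what cost. Part (ii) determines which pairs of attribute layers may be left dense when the others are sparse. Part (iii) applies to sparse departures from a symmetry of the blocks. For $k\ge3$ and $\cH=\R^{k\times k}$, departures from circulant form have exponent $1/2$ in Corollary~\ref{cor:exp}, whereas departures from Toeplitz form have exponent $1$.

A factor $\log q$ separates the bounds in Theorem~\ref{thm:main}(ii), and the constants in the exponents in (iii) are not matched. Neither gap affects Corollary~\ref{cor:exp}. We do not treat growing $k$, a map $\mathcal{A}$ estimated from data, or a nonzero shrinkage target.

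\section*{References}
{\small\parindent0pt\parskip2pt
Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. \emph{J. Amer. Statist. Assoc.}, 106:1566--1577.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106:594--607.

Dasarathy, G., Shah, P., Bhaskar, B. N., and Nowak, R. (2013). Sketching sparse matrices. arXiv:1303.6544.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.\ I, 317--366.

Eldan, R. (2011). An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.

Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. \emph{Statist. Sinica}, 7:855--874.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57:1548--1566.

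Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4:1476--1526.

Isbell, J. R. (1966). Epimorphisms and dominions. In \emph{Proceedings of the Conference on Categorical Algebra}, 232--246.

Kolar, M., Liu, H., and Xing, E. P. (2014). Graph estimation from multi-attribute data. \emph{J. Mach. Learn. Res.}, 15:1713--1750.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Ma, C., Lu, J., and Liu, H. (2017). Inter-subject analysis: inferring sparse interactions with dense intra-graphs. arXiv:1709.07036.

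Molstad, A. J. and Rothman, A. J. (2018). Shrinking characteristics of precision matrix estimators. \emph{Biometrika}, 105:563--574. arXiv:1704.04820.

Silver, L. (1967). Noncommutative localizations and applications. \emph{J. Algebra}, 7:44--76.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24:3683--3710.

Wang, W., Wainwright, M. J., and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. In \emph{IEEE Int. Symp. Inform. Theory}.

Yuan, H., Xi, R., Chen, C., and Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. \emph{Biometrika}, 104:755--770.

Yuan, X.-T. and Zhang, T. (2014). Partial Gaussian graphical model estimation. \emph{IEEE Trans. Inform. Theory}, 60:1673--1687.

Zhao, B., Ma, C., and Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

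Zhao, S. D., Cai, T. T., and Li, H. (2014). Direct estimation of differential networks. \emph{Biometrika}, 101:253--268.
\par}

\clearpage
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs}
\subsection{Notation}
Let $\|M\|$ be the spectral norm, $\|M\|_\infty$ the largest absolute entry and $|M|_1$ the sum of absolute entries. Write $\langle M,M'\rangle=\tr(M^\T M')$. For a real random variable, let $[\zeta]_s=(E|\zeta|^s)^{1/s}$. Constants $c$ and $C$ depend only on $(k,\cH,\F,\kappa,d)$ and may change between occurrences. Throughout, $q_0$ is sufficiently large and $\theta_0$ is sufficiently small. In particular, $\theta_0\le1/d$, and $\Pi(I_k)$ is zero or has Frobenius norm at least $\theta_0$.

We use three standard facts.

(G1) If $S$ is computed from $b$ observations and $M$ is fixed, then $[\tr\{(S-\Sigma)M\}]_s\le C(s/b)^{1/2}\|M\|_F$ for $2\le s\le b$. This follows from the tail bound for weighted sums of chi-squared variables (Laurent and Massart, 2000, Lemma 1).

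(G2) Let $Z$ be an $a\times a'$ matrix of independent standard normal variables, with $a\le a'$. Then $E\|Z\|\le\sqrt a+\sqrt{a'}$. With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ are within $\sqrt a+x$ of $\sqrt{a'}$ (Davidson and Szarek, 2001, Theorem II.13).

(G3) Let $Z$ be a centered Gaussian $a\times a'$ matrix whose vectorization has covariance at most $\sigma^2I$. Then $E\|Z\|\le\sigma(\sqrt a+\sqrt{a'})$. To see this, add an independent Gaussian matrix that makes the covariance $\sigma^2I$, and apply Jensen's inequality and (G2). By Gaussian concentration, $[\zeta]_s\le E\zeta+C\sigma\sqrt s$ for both $\zeta=\|Z\|$ and $\zeta=\|Z\|_F$.

We also use the bound
\begin{equation}\label{eq:cb}
\|\Pi_\V(M)\|\le k^3\|M\|.
\end{equation}
It suffices to prove it for symmetric $M$. If $\{Y_a\}$ is an orthonormal basis of $\cH\cap\F^\perp$, then $\Pi_\V(M)=\sum_aM^{(a)}\otimes Y_a$, where $M^{(a)}_{uv}=\langle Y_a,M_{uv}\rangle$. Each $M^{(a)}$ is a linear combination of submatrices of $M$, so $\|M^{(a)}\|\le|Y_a|_1\|M\|\le k\|M\|$. There are at most $k^2$ terms.

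\subsection{Proof of Theorem 1: upper bounds}
It suffices to show that $\max_{u,v}\|\hat K_{uv}-K_{*uv}\|_F<\theta/2$ with probability at least $2/3$.

\begin{proof}[Proof of the upper bound in (i)]
By (G1) and a union bound, $\|S-\Sigma\|_\infty\le\delta=C(n^{-1}\log q)^{1/2}$ with probability at least $1-q^{-1}$. Work on this event, and use the tolerance $\delta'=\kappa(kd)^{1/2}\delta$ in the linear programs.

A column $z$ of $\Omega_*\bar R=K_*\bar R$ has at most $kd$ nonzero entries and Euclidean norm at most $\kappa$. Hence $|z|_1\le\kappa(kd)^{1/2}$, and $z$ is feasible by \eqref{eq:lin}. The solution $\hat z$ thus satisfies $|\hat z|_1\le|z|_1$. For $h=\hat z-z$, this gives $|h|_1\le2(kd)^{1/2}\|h\|$ and
$$\|\Sigma h\|_\infty\le\|(\Sigma-S)\hat z\|_\infty+\|S\hat z-y\|_\infty\le2\delta'.$$
Therefore $\kappa^{-1}\|h\|^2\le h^\T\Sigma h\le4\delta'(kd)^{1/2}\|h\|$. Every block of $\hat K-K_*$ has norm at most $C\delta$, which proves the bound.
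\end{proof}

For type II, we first bound the noise in an arbitrary fixed direction.

\begin{lemma}\label{lem:noise}
Let $S$ and $S'$ be computed from independent batches of size $b$. Let $K,V\in\V$ be fixed, with $\|K\|\le k^3\kappa'$. For $2\le s\le b$,
$$\big[\langle V,g(K;S,S')-L(K-K_*)\rangle\big]_s\le Cs^{1/2}\big(b^{-1/2}+q^{1/2}b^{-1}\big)\|V\|_F.$$
\end{lemma}

\begin{proof}
Take $\|V\|_F=1$ and fix $j$. Set $V'=D_j(V)$ and $K'=D_j(K)$, so that $\|V'\|_F\le C$ and $\|K'\|\le C$. The $j$th term of the inner product is
$$\tr\{(S-\Sigma)K'S'V'^\T\}+\tr\{(S'-\Sigma)V'^\T\Sigma K'\}+\tr\{(S-\Sigma)(V'^\T\bar Q_j-\bar P_jV'^\T)\}.$$
By (G1), the last two terms contribute at most $C(s/b)^{1/2}$. Conditioning on $S'$ shows that the first contributes at most $C(s/b)^{1/2}[\,\|S'V'^\T\|_F]_s$. Write $S'=Z^\T Z/b$, where $Z$ is $b\times p$. By (G3) and the Cauchy--Schwarz inequality,
$$[\,\|S'V'^\T\|_F]_s\le b^{-1}[\,\|Z\|\,]_{2s}[\,\|ZV'^\T\|_F]_{2s}\le Cb^{-1}(b^{1/2}+p^{1/2})b^{1/2}.$$
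Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in (ii)]
Let $\mathcal{R}$ be the map $M\mapsto M-L(M)/l_2$ on $\V$, which has norm at most $\rho$. Let $\mathcal{P}$ set the blocks outside $\G$ to zero. The argument of $\mathcal{T}$ in Step 1 is
$$K_*+\mathcal{R}(K_{t-1}-K_*)+N_t,\qquad N_t=-l_2^{-1}\{g(K_{t-1};S_t,S_t')-L(K_{t-1}-K_*)\}.$$
We compare the algorithm with a linear recursion that knows $\G$ and is driven by the same noise:
$$\xi_0=0,\qquad\zeta_t=\mathcal{R}\xi_{t-1}+N_t,\qquad\xi_t=\mathcal{P}\zeta_t.$$
Then $\zeta_t=\sum_{i\le t}(\mathcal{R}\mathcal{P})^{t-i}N_i$. Each entry of $\zeta_t$ therefore equals $\sum_{i\le t}\langle V_i,N_i\rangle$ for nonrandom $V_i\in\V$ with $\|V_i\|_F\le\rho^{t-i}$.

The iterate $K_{i-1}$ is independent of $(S_i,S_i')$, and $\|K_{i-1}\|\le k^3\kappa'$ by \eqref{eq:cb}. Apply Lemma~\ref{lem:noise} conditionally on $K_{i-1}$ with $s=\lceil\log q\rceil$, and sum using Minkowski's inequality. Markov's inequality and a union bound over $Tp^2$ entries show that, with probability at least $1-q^{-1}$,
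$$\max_{t\le T}\max_{u,v}\|(\zeta_t)_{uv}\|_F\le\epsilon=C(\log q)^{1/2}\big(b^{-1/2}+q^{1/2}b^{-1}\big).$$
Take $b$ to be a large multiple of $\theta^{-2}\log q+\theta^{-1}(q\log q)^{1/2}$. Then $b\ge s$ and $\epsilon\le\lambda/2<\theta/4$.

On this event, Assumption~\ref{A2} gives $\mathcal{T}(K_*+\zeta_t)=K_*+\xi_t$. This matrix lies in $\V$ and has spectral norm at most $k^3\kappa+d\epsilon\le\kappa'$, so Steps 2 and 3 leave it unchanged. Both steps are projections onto convex sets and are thus nonexpansive in the Frobenius norm. Consequently,
$$\|K_t-K_*-\xi_t\|_F\le\gamma\|\mathcal{R}(K_{t-1}-K_*-\xi_{t-1})\|_F\le\rho^{1/2}\|K_{t-1}-K_*-\xi_{t-1}\|_F.$$
Since $\|K_*\|_F\le\kappa p^{1/2}$ and $\theta\ge q^{-1}$, the choice $T=\lceil C\log q\rceil$ gives $\|K_T-K_*-\xi_T\|_F\le\theta/4$. Every block of $K_T-K_*$ then has norm less than $\theta/2$. The algorithm uses $2Tb$ observations.
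\end{proof}

\begin{proof}[Proof of the upper bound in (iii)]
Fix a standard basis vector $y$, and let $x_j=M_jy$ in \eqref{eq:series}. Set $H=I_p-\Sigma/\kappa$, whose eigenvalues lie in $[0,1-\kappa^{-2}]$. Then $Ex_j=(I_p-H^j)\Omega_*y$, so $\|Ex_j\|\le\kappa$. We choose the constant in $r$ so that $r\ge\log(1/\theta)$ and $\|Ex_r-\Omega_*y\|\le\theta/(8k)$. Also,
$$x_j-Ex_j=-\sum_{i=1}^jH^{j-i}\kappa^{-1}(S_i-\Sigma)x_{i-1}.$$
The vectors $\kappa^{-1}(S_i-\Sigma)x_{i-1}$ are martingale differences, with conditional covariance at most $2b^{-1}\|x_{i-1}\|^2I_p$. Hence $E\|x_j\|^2\le\kappa^2+(2p/b)\sum_{i<j}E\|x_i\|^2$. By induction, $E\|x_j\|^2\le\kappa^2(1+2p/b)^j$. Each coordinate of $x_r$ therefore has variance at most $2\kappa^4b^{-1}(1+2p/b)^r$.

Take $b=\lceil C'\{\theta^{-2}+rp^{r/(r+1)}\}\rceil$ with $C'\ge4e^2$. If $b\ge2rp$, then $b^{-1}(1+2p/b)^r\le e\theta^2/C'$. Otherwise,
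$$b^{-1}(1+2p/b)^r\le(4rp)^rb^{-r-1}\le(4/C')^r/C'\le\theta^2/C'.$$
For large $C'$, Chebyshev's inequality puts each entry of $M_r$ within $\theta/(4k)$ of the corresponding entry of $\Omega_*$ with probability at least $3/4$. By Hoeffding's inequality, all $p^2$ medians have this accuracy with probability at least $1-q^{-1}$. The block errors of $\hat K$ are then at most $\theta/4$. The procedure uses at most $Crb\log q$ observations, and $r\le C\log q$.
\end{proof}

\subsection{Proof of Theorem 1: the first two lower bounds}
For each lower bound we construct two priors on matrices satisfying Assumptions \ref{A1} and \ref{A2}, such that no support $\G$ occurs under both. If the resulting distributions of the data have total variation distance less than $1/3$, no estimator succeeds with probability $2/3$ throughout the class. The next two lemmas use the second moment method, as in Ingster et al.\ (2010). In both, $m=\lfloor q/4\rfloor$.

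\begin{lemma}\label{lem:low1}
For every characteristic, $n_*(q,\theta)\ge c\,\theta^{-2}\log q$.
\end{lemma}

\begin{proof}
Choose $Y\in\cH\cap\F^\perp$ with $\|Y\|_F=1$, and fix $m$ disjoint pairs of nodes. The null precision matrix is $I_p$. Under the alternative, select one pair $(u,v)$ uniformly, and add the symmetric matrix $\Delta$ whose only nonzero blocks are $\Delta_{uv}=\Delta_{vu}^\T=\theta Y$.

Under the null, the $m$ likelihood ratios are independent and have mean one. Each has second moment $\det(I_p+\Delta)^n\det(I_p+2\Delta)^{-n/2}\le\exp(Cn\theta^2)$. The chi-squared divergence of the mixture is at most $m^{-1}\exp(Cn\theta^2)$, which tends to zero when $n\le c\,\theta^{-2}\log q$.
\end{proof}

\begin{lemma}\label{lem:low2}
If $\F\neq\F_1$, then $n_*(q,\theta)\ge c\,\theta^{-1}(q\log q)^{1/2}$.
\end{lemma}

\begin{proof}
We first find $F,F'\in\F$ and $M\in\cH$ with $FMF'\notin\F$. Let $\{F_\nu\}$ be a basis of $\F$, and set $H=\sum_\nu F_\nu F_\nu^\T$. The pseudoinverse $H^+$ is a polynomial in $H$, so it lies in $\cH$. Moreover, $HH^+=I_k-R$. Any $Y\in\F_1\setminus\F$ thus satisfies
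$$Y=HH^+YH^+H=\sum_{\nu,\mu}F_\nu(F_\nu^\T H^+YH^+F_\mu)F_\mu^\T,$$
and at least one summand lies outside $\F$.

Define the $2k\times2k$ matrices
$$\Lambda=\begin{pmatrix}I_k&-tM\\-tM^\T&I_k\end{pmatrix},\qquad B=\begin{pmatrix}F^\T&0\\0&F'\end{pmatrix},\qquad\Psi=B^\T\Lambda^{-1}B.$$
The Neumann series shows that the blocks of $\Psi$ lie in $\cH$ and that $\Psi_{12}=tFMF'+O(t^3)$. Fix $t>0$ small enough that $\Psi_{12}\notin\F$ and $t\|M\|<1-\kappa^{-1}$.

Form $2m$ disjoint pairs of nodes. Denote their $2k$-dimensional vectors in one observation by $x_1,\dots,x_m,y_1,\dots,y_m$. Any remaining nodes are independent and standard normal. Under the null, the pairs are independent, with $x_i\sim{\rm N}(0,\Lambda^{-1})$ and $y_l\sim{\rm N}(0,I_{2k})$. Under the alternative, choose $l\in\{1,\dots,m\}$ and $z\in\{\pm(\tau/m)^{1/2}\}^m$ uniformly, where $\tau=C'\theta$. Keep the distribution of $y_1,\dots,y_m$, and conditionally on them draw independent vectors
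$$x_i\sim{\rm N}(-z_i\Lambda^{-1}By_l,\Lambda^{-1}).$$

In the alternative precision matrix, the submatrix for $x_i$ is $\Lambda$, and that for $y_l$ is $I_{2k}+\tau\Psi$. The submatrix linking $x_i$ to $y_l$ is $z_iB$, whose blocks lie in $\F$. The change from the null has spectral norm $O(\tau^{1/2})$, so Assumption~\ref{A1} holds. Nonzero blocks of $K_*$ occur only within pairs, so the degree is at most two. Each has the form $Y'+\tau Y''$ with $(Y',Y'')$ in a fixed finite set. Taking $C'$ large and then $\theta_0$ small makes every such block zero or of norm at least $\theta$, so Assumption~\ref{A2} holds. The two nodes of $y_l$ are joined in $\G$ under the alternative and not under the null.

Consider two alternatives $(l,z)$ and $(l',z')$, and set $\omega=z^\T z'$. Integrating over $x_1,\dots,x_m$ shows that the null expectation of the product of their likelihood ratios is
$$\{E\exp(\omega\,y_l^\T\Psi y_{l'})\}^n=\begin{cases}\det(I-2\omega\Psi)^{-n/2}\le\exp(Cn|\omega|),&l=l',\\ \det(I-\omega^2\Psi^2)^{-n/2}\le\exp(Cn\omega^2),&l\neq l'.\end{cases}$$
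Here we used that $|\omega|\le\tau$ is small. For independent $z$ and $z'$, we have $E\exp(s\omega)\le\exp\{s^2\tau^2/(2m)\}$ for all real $s$. One plus the chi-squared divergence is therefore at most
$$2m^{-1}\exp(Cn^2\tau^2/m)+(1-Cn\tau^2/m)^{-1/2}.$$
This tends to one when $n\le c\,\theta^{-1}(q\log q)^{1/2}$ and $c$ is small.
\end{proof}

\subsection{Proof of Theorem 1: the lower bound for type III}
The first lemma turns the condition $\F\neq\F_2$ into a factorization.

\begin{lemma}\label{lem:zigzag}
Suppose that $\F\neq\F_2$. There are an integer $N$, a symmetric $Nk\times Nk$ matrix $W$ and $Nk\times k$ matrices $\Gamma_1,\Gamma_2$ with the following properties. All $k\times k$ blocks of $W$, $W\Gamma_1$ and $W\Gamma_2$ lie in $\F$, whereas $\Gamma_1^\T W\Gamma_2\in\cH\setminus\F$. We may take $\|W\|=\|\Gamma_1\|=\|\Gamma_2\|=1$.
\end{lemma}

\begin{proof}
Take $M\in\F_2\setminus\F$ and a basis $\{F_\nu\}$ of $\F$. The linear map $(P,Q)\mapsto PM-MQ$ vanishes on $\mathcal{C}$, which is the kernel of $(P,Q)\mapsto(PF_\nu-F_\nu Q)_\nu$. The first map thus factors through the second. That is, there are linear maps $\phi_\nu$ on $\R^{k\times k}$ such that $PM-MQ=\sum_\nu\phi_\nu(PF_\nu-F_\nu Q)$ for all $P$ and $Q$.

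Let $E_0=I_k,E_1,\dots,E_h$ be a basis of $\R^{k\times k}$. The maps $X\mapsto E_aXE_b$ have matrices $E_b^\T\otimes E_a$, so they form a basis of the linear maps on $\R^{k\times k}$. Expanding each $\phi_\nu$ in this basis gives matrices $F_{ab}\in\F$ with
$$PM-MQ=\sum_{a,b=0}^hE_a(PF_{ab}-F_{ab}Q)E_b\qquad\text{for all }P,Q.$$
Set first $Q=0$ and then $P=0$. Uniqueness of expansions in the same basis gives
\begin{equation}\label{eq:zig}
\sum_{b=0}^hF_{ab}E_b=1(a=0)M,\qquad\sum_{a=0}^hE_aF_{ab}=1(b=0)M.
\end{equation}

Let $Z=(F_{ab})_{a,b\ge1}$. Let $E_{\rm row}$ and $E_{\rm col}$ be the block row and block column with entries $E_1,\dots,E_h$. By \eqref{eq:zig}, the blocks of $ZE_{\rm col}$ are $-F_{a0}$, and those of $E_{\rm row}Z$ are $-F_{0b}$. It follows that
$$E_{\rm row}ZE_{\rm col}=-\sum_{b\ge1}F_{0b}E_b=F_{00}-M.$$
Take
$$W=\begin{pmatrix}0&Z\\Z^\T&0\end{pmatrix},\qquad\Gamma_1=\begin{pmatrix}E_{\rm row}^\T\\0\end{pmatrix},\qquad\Gamma_2=\begin{pmatrix}0\\E_{\rm col}\end{pmatrix}.$$
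The block conditions hold because $\F$ is closed under transposition, and $\Gamma_1^\T W\Gamma_2=F_{00}-M\in\cH\setminus\F$. All three matrices are nonzero, so they can be rescaled to have norm one.
\end{proof}

The next lemma writes $W$ as a combination of resolvents, in a way that is insensitive to a common perturbation of those resolvents.

\begin{lemma}\label{lem:weights}
Let $W$ be symmetric with $\|W\|=1$, and let $0<t_0\le1/3$. Let $\ell$ be the number of distinct nonzero eigenvalues of $W$. For each integer $r\ge1$, set $J=\ell r$ and $t_\alpha=t_0\alpha/J$ for $\alpha=1,\dots,J$. There are weights $w_\alpha$ with $\sum_\alpha|w_\alpha|\le C_1^r$ such that, for every matrix $\Delta$ with $\|\Delta\|\le1/3$,
$$\Big\|\sum_{\alpha=1}^Jw_\alpha W(I+t_\alpha W-\Delta)^{-1}W-W\Big\|\le3C_1^r(2\|\Delta\|)^r.$$
The constant $C_1\ge2$ depends only on $t_0$ and the set of eigenvalues of $W$. The weights depend only on these and on $r$.
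\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_\ell$ be the distinct nonzero eigenvalues. Define
$$\chi(t)=\prod_{i=1}^\ell(t+\lambda_i^{-1}),\qquad G(t)=(I+tW)^{-1},\qquad\Phi_j(t)=WG(t)\{\Delta G(t)\}^jW.$$
The matrix $\chi(t)G(t)$ is a polynomial in $t$. Hence so is $\chi(t)^r\Phi_j(t)$ for $0\le j<r$.

As $t\to\infty$, diagonalizing $W$ shows that $G(t)=O(1)$, $WG(t)=G(t)W=O(t^{-1})$ and $tWG(t)W\to W$. Thus $t\Phi_0(t)\to W$. For $j\ge1$, the product $\Phi_j(t)$ has a factor $WG(t)$ at each end, so it is $O(t^{-2})$. Since $\chi^r$ is monic of degree $J$, the polynomial $\chi^r\Phi_j$ has degree at most $J-1$, and its coefficient of $t^{J-1}$ is $1(j=0)W$. Lagrange interpolation at $t_1,\dots,t_J$ gives
\begin{equation}\label{eq:match}
\sum_\alpha w_\alpha\Phi_j(t_\alpha)=1(j=0)W\quad(0\le j<r),\qquad w_\alpha=\frac{\chi(t_\alpha)^r}{\prod_{\beta\neq\alpha}(t_\alpha-t_\beta)}.
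\end{equation}
The weights satisfy the stated bound because $\chi$ is bounded on $[0,t_0]$ and
$$\sum_\alpha\prod_{\beta\neq\alpha}|t_\alpha-t_\beta|^{-1}=\frac{(2J/t_0)^{J-1}}{(J-1)!}\le(2e/t_0)^J.$$

Finally, $\|G(t_\alpha)\|\le3/2$, so $W(I+t_\alpha W-\Delta)^{-1}W=\sum_{j\ge0}\Phi_j(t_\alpha)$. The terms with $j\ge r$ have total norm at most $3(2\|\Delta\|)^r$. Combining this with \eqref{eq:match} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:low3}
If $\F\neq\F_2$, then $n_*(q,\theta)\ge c\,q^{1-C/\log(1/\theta)}$.
\end{lemma}

\begin{proof}
\textit{Step 1: the precision matrices.} Take $W,\Gamma_1,\Gamma_2$ from Lemma~\ref{lem:zigzag}. Set $Y=\Gamma_1^\T W\Gamma_2$ and $\vartheta=\theta/\|\Pi(Y)\|_F$. Let $C_0=400$, and fix $t_0\in(0,1/3]$ and $\eta\in(0,1]$ such that
\begin{equation}\label{eq:small}
C_0^2t_0+2C_0\eta^{1/2}+2\eta\le1-\kappa^{-1}.
\end{equation}
Apply Lemma~\ref{lem:weights} with the largest integer $r$ for which $\vartheta C_1^r\le\eta$. Then $c\log(1/\theta)\le r\le C\log q$. Set $m=q-2$, so that $NJ\le m^{1/2}$ for large $q$. Define $a_\alpha=(\vartheta|w_\alpha|)^{1/2}$ and $a_\alpha'={\rm sign}(w_\alpha)a_\alpha$. These satisfy $a_\alpha a_\alpha'=\vartheta w_\alpha$ and $\sum_\alpha a_\alpha^2\le\eta$.

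Let $U=(U_1,\dots,U_J)$, where each $U_\alpha$ is $m\times N$, and write $\tilde U_\alpha=U_\alpha\otimes I_k$. Let $O=\{3,\dots,q\}$. For $\sigma\in\{-1,1\}$, define the symmetric matrix $\Omega=\Omega(\sigma,U)$ by
\begin{gather*}
\Omega_{11}=\Omega_{22}=I_k,\qquad\Omega_{12}=(1+\sigma)\vartheta Y,\qquad\Omega_{OO}=I_{mk}+\sum_\alpha t_\alpha\tilde U_\alpha W\tilde U_\alpha^\T,\\
\Omega_{O1}=\sum_\alpha a_\alpha\tilde U_\alpha W\Gamma_1,\qquad\Omega_{O2}=\sigma\sum_\alpha a_\alpha'\tilde U_\alpha W\Gamma_2.
\end{gather*}
If $\|U\|\le C_0$, then $\|\Omega-I_p\|$ is at most the left side of \eqref{eq:small}, so Assumption~\ref{A1} holds. By Lemma~\ref{lem:zigzag}, every block of $\Omega-I_p$ other than $(1,2)$ and $(2,1)$ lies in $\F$. Also, $\|\Pi(\Omega_{12})\|_F=(1+\sigma)\theta$. Hence Assumption~\ref{A2} holds, and $(1,2)\in\G$ exactly when $\sigma=1$.

Given $\sigma$, draw $U$ from the density proportional to
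\begin{equation}\label{eq:prior}
1(\|U\|\le C_0)\det\{\Omega(\sigma,U)\}^{-n/2}\exp(-m\|U\|_F^2/2).
\end{equation}
The determinant cancels the one in the Gaussian likelihood. Let $f_\sigma$ be the resulting marginal density of the data. We show that $f_1$ and $f_{-1}$ are close whenever
\begin{equation}\label{eq:nsmall}
1\le n\le c_1m^{1-2/r},
\end{equation}
where $c_1$ is a sufficiently small constant. Since $r\ge c\log(1/\theta)$, this proves the lemma.

\smallskip
\textit{Step 2: an event of high probability.} For each node $u$, let $y_u\in\R^{nk}$ stack its $n$ observed vectors. Let $Z=(y_3,\dots,y_q)$, an $nk\times m$ matrix. With $\delta=C_2(n/m)^{1/2}$, define
$$\mathcal{E}=\big\{\|ZZ^\T/m-I_{nk}\|\le\delta,\ \ \|y_1\|^2+\|y_2\|^2\le C_2n\big\}.$$
For large $C_2$, this event has probability at least $0.99$ under every $\Omega(\sigma,U)$ with $\|U\|\le C_0$.

To see this, let the columns of $V_1$ and $V_2$ be orthonormal bases of the column space of $U$ and of its orthogonal complement. The matrix $\Omega$ acts as the identity on the columns of $V_2\otimes I_k$, viewed as vectors supported on $O$. Therefore $ZV_2$ has independent standard normal entries, and it has at least $m-NJ$ columns. By (G2), $\|ZV_2V_2^\T Z^\T-mI_{nk}\|\le C\{(nm)^{1/2}+n+J\}$ with probability at least $0.999$. By (G3) and Markov's inequality, each of the bounds $\|ZV_1\|^2\le C(n+J)$ and $\|y_1\|^2+\|y_2\|^2\le Cn$ also holds with this probability. The claim follows because $n\le m$ and $J\le m^{1/2}$. We take $c_1$ small enough that $\delta\le1/6$.

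\smallskip
\textit{Step 3: the marginal densities.} From now on, replace each $k\times k$ block $M$ of $W$, $\Gamma_1$, $\Gamma_2$ and $Y$ by $I_n\otimes M$, and keep the same letters. This preserves products, transposes, spectral norms and the set of eigenvalues of $W$. Lemma~\ref{lem:weights} thus applies with the same weights. Set
$$\tilde Z=I_N\otimes Z,\qquad u_\alpha={\rm vec}(U_\alpha),\qquad g_\alpha=W(a_\alpha\Gamma_1y_1+\sigma a_\alpha'\Gamma_2y_2).$$
Since $\sum_iX_i^\T\Omega X_i=\sum_{u,v}y_u^\T(I_n\otimes\Omega_{uv})y_v$, we have
$$\sum_{i=1}^nX_i^\T(\Omega-I_p)X_i+m\|U\|_F^2=2(1+\sigma)\vartheta\,y_1^\T Yy_2+\sum_\alpha\big(u_\alpha^\T H_\alpha u_\alpha+2u_\alpha^\T\tilde Z^\T g_\alpha\big),$$
where $H_\alpha=mI+t_\alpha\tilde Z^\T W\tilde Z$. On $\mathcal{E}$, we have $\|\tilde Z\|^2\le7m/6$, so $H_\alpha\succeq(m/2)I$. Multiply \eqref{eq:prior} by the likelihood and complete the square in each $u_\alpha$. On $\mathcal{E}$, this gives
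\begin{equation}\label{eq:marg}
f_\sigma=A_\sigma h_0\,\pi_\sigma\exp\Big(-\sigma\vartheta\,y_1^\T Yy_2+\frac12\sum_\alpha g_\alpha^\T\tilde ZH_\alpha^{-1}\tilde Z^\T g_\alpha\Big).
\end{equation}
Here $A_\sigma>0$ does not depend on the data, and $h_0$ is a positive function of the data that does not depend on $\sigma$. The factor $\pi_\sigma$ is the probability that $\|U\|\le C_0$ when the $u_\alpha$ are independent ${\rm N}(-H_\alpha^{-1}\tilde Z^\T g_\alpha,H_\alpha^{-1})$ vectors.

Under this Gaussian distribution, the mean of $U$ has squared Frobenius norm at most $Cm^{-1}\sum_\alpha\|g_\alpha\|^2\le Cn/m\le1$. The covariance of ${\rm vec}(U)$ is at most $(2/m)I$. By (G3), $E\|U\|\le1+2\sqrt2<4$. Markov's inequality gives $0.99\le\pi_\sigma\le1$ on $\mathcal{E}$.

\smallskip
\textit{Step 4: cancellation.} Set $\Delta=I-(\tilde Z\tilde Z^\T/m)^{-1}$. On $\mathcal{E}$, we have $\|\Delta\|\le2\delta\le1/3$. The identity $\tilde ZH_\alpha=(mI+t_\alpha\tilde Z\tilde Z^\T W)\tilde Z$ gives
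$$\tilde ZH_\alpha^{-1}\tilde Z^\T=(I+t_\alpha W-\Delta)^{-1}.$$
Only the cross terms between $y_1$ and $y_2$ in the exponent of \eqref{eq:marg} depend on $\sigma$. Absorb the other terms into $h_0$ and call the result $h$. Then $f_\sigma=A_\sigma h\,\pi_\sigma\exp(\sigma\Xi)$ on $\mathcal{E}$, where
$$\Xi=\vartheta\,y_1^\T\Gamma_1^\T\Big\{\sum_\alpha w_\alpha W(I+t_\alpha W-\Delta)^{-1}W-W\Big\}\Gamma_2y_2.$$
By Lemma~\ref{lem:weights}, the inequality $\vartheta C_1^r\le1$ and \eqref{eq:nsmall},
$$|\Xi|\le3C_2n(4\delta)^r=3C_2n(16C_2^2n/m)^{r/2}\le3C_2(n/m)(16C_2^2c_1)^{r/2}\le0.01$$
when $c_1$ is small. The choice of $c_1$ does not depend on $r$.

It follows that $0.98A_\sigma h\le f_\sigma\le1.02A_\sigma h$ on $\mathcal{E}$. Since $\int_{\mathcal{E}}f_\sigma\ge0.99$, we have $A_\sigma\int_{\mathcal{E}}h\ge0.99/1.02$. Both $f_1$ and $f_{-1}$ are therefore at least $0.95$ times the probability density $h1_{\mathcal{E}}/\int_{\mathcal{E}}h$. Their total variation distance is at most $0.05$.
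\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem 1]
Lemma~\ref{lem:low1} gives (i). The maximum of two numbers is at least half their sum, so Lemmas \ref{lem:low1} and \ref{lem:low2} give (ii), and Lemmas \ref{lem:low1} and \ref{lem:low3} give (iii).
\end{proof}

\subsection{Proof of Corollary 2}
\begin{proof}
We begin with (ii). Let $e_1,\dots,e_k$ be the standard basis. The space $\F_1$ is spanned by the $e_ge_h^\T$ for which both $g$ and $h$ meet an edge, which gives the criterion for type I. We claim that $\F_2$ is spanned by the $e_ge_h^\T$ for which a walk of odd length joins $g$ to $h$.

Let $(P,Q)\in\mathcal{C}$. For an edge $(g,h)$, the equation $Pe_ge_h^\T=e_ge_h^\T Q$ says that $Pe_g=\alpha_ge_g$ and $Q^\T e_h=\beta_he_h$, with $\alpha_g=\beta_h$. Edges can be used in either orientation, so $\alpha_g=\beta_h$ also holds for the ends of any odd walk. In that case $e_ge_h^\T\in\F_2$.

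Conversely, suppose that no odd walk joins $g$ to $h$. Let $P$ be the diagonal indicator matrix of the vertices reachable from $g$ by an even walk, including $g$ itself. Define $Q$ in the same way using odd walks. Then $(P,Q)\in\mathcal{C}$ and $(PM-MQ)_{gh}=M_{gh}$, so $M_{gh}=0$ for all $M\in\F_2$. This proves the claim. In a bipartite component, odd walks join exactly the pairs on opposite sides. In any other component, they join all pairs, including each vertex to itself. Part (ii) follows.

For (i), replacing $\F$ by $V^\T\F V$ with $V$ invertible transforms $\F_1$ and $\F_2$ in the same way, so it preserves the type. Choose the columns of $V$ in four groups. Group 0 is a basis of the intersection of the column spaces of $A^\T$ and $B$. Groups 1 and 2 extend it to bases of these two spaces, respectively. Group 3 completes a basis of $\R^k$. In this basis, $\F$ has the form in (ii). Its edges are the pairs within group 1, the pairs within group 2, and the pairs that involve group 3, with loops included.

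If group 3 is nonempty, the graph is connected and has a loop. It lacks some edge because $\mathcal{A}\neq0$, so the type is III. If group 3 is empty, the type is II when groups 1 and 2 are both nonempty, and I otherwise. These are the stated rank conditions.

For (iii), $I_k\in\F$ implies $R=0$, so $\F_1=\cH\neq\F$. It also forces $P=Q$ in $\mathcal{C}$, so $\F_2$ is the intersection of $\cH$ with the double commutant of $\F$. By the double commutant theorem, a unital real matrix algebra that is closed under transposition equals its double commutant. Hence $\F_2$ is the algebra generated by $\F$.

For (iv), the equation $PM=MQ$ with $M$ diagonal reads $P_{gh}M_{hh}=Q_{gh}M_{gg}$ for all $g$ and $h$. Thus $\F_2$ is defined by the linear relations on $\F$ that involve at most two diagonal entries. Similarly, $\F_1$ is defined by those that involve one. The only relations on $\F$ are the multiples of $\sum_gc_gM_{gg}=0$, which gives the result.
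\end{proof}

\end{document}
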